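\documentclass[5p,number,times]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\useq}{\mathbf{u}}
\newcommand{\mc}{\mathcal}
\newcommand{\Xinf}{\mc{X}_\infty}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{Proof}
\allowdisplaybreaks[3]

\begin{document}
\begin{frontmatter}

\title{Linear model predictive control with the exact maximal domain of attraction:\\ the polytopic and planar cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model predictive control based on polyhedral control Lyapunov functions stabilizes, for any horizon, a contractive inner approximation of the maximal controllable set.
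We show when and how the approximation can be removed, for linear systems with polytopic constraints, an observable quadratic cost, and the origin in the interior of that set.
Suppose that the closure of the maximal controllable set is a polytope, or that the system has two states.
Then, for every horizon, one fixed Quadratic Programming problem has exactly this set as domain of attraction.
The set need not be closed or contractive, and in the plane it may have infinitely many edges.
In the polytopic case the closed-loop cost is within a constant factor of the optimal one on the whole set, even when the latter cost is unbounded.
The hypothesis cannot be dropped: for almost every single-input antistable system with three or more states and inactive state constraints, no semialgebraic feedback attains the maximal controllable set.
In any dimension, the method applies to every controlled invariant polytope with the origin in its interior.
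On a $\mu$-contractive one, it lowers the cost bound from order $1/(1-\mu)$ to order $\log(1/(1-\mu))$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The domain of attraction (DoA) of a model predictive control (MPC) law is contained in the maximal controllable set $\Xinf$, the set of states that can be driven to the origin within the constraints.
With a conventional terminal region the DoA grows towards $\Xinf$ as the horizon increases \cite{rawlings:mayne}.
All of $\Xinf$ is covered if the horizon is adapted to the state \cite{chmielewski,scokaert}, but then the size of the online Quadratic Programming (QP) problem is in general unbounded.

Grammatico and Pannocchia \cite{gp2012,gp2013} proposed to decouple the DoA from the horizon by means of a polyhedral control Lyapunov function (PCLF).
Their terminal set is a $\mu$-contractive polytope $\Omega$, with $\mu<1$.
Their terminal cost is the squared gauge of $\Omega$, with a weight of order $1/(1-\mu)$.
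Their main theorem gives exponential stability on $\Omega$ for every horizon.
As they point out, $\Omega$ is an inner approximation of $\Xinf$.
Refining it generally requires $\mu\to1$, so that the weight diverges, and the number of facets may diverge too.
The limit is delicate, because $\Xinf$ need not be closed or polyhedral, and the optimal cost may be unbounded on it.

Later designs relax this construction.
Schulze Darup and M\"onnigmann \cite{darup:moennigmann} stabilize the interior of a controlled invariant set that is not contractive, with a horizon equal to the state dimension.
Johansson and Taghavian \cite{johansson} obtain a quadratic terminal cost on a controlled invariant polytope, provided that a semidefinite program is feasible.
Mulagaleti et al.\ \cite{mulagaleti} combine a large terminal polyhedron with local optimality, again with a contraction factor below one.
The terminal costs in \cite{gp2012,johansson,mulagaleti} are finite upper bounds on the optimal cost, so these schemes cannot cover $\Xinf$ when that cost is unbounded.
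The schemes in \cite{limon,anderson} store a sequence of controllable sets, which must be infinite to cover an $\Xinf$ that is not finitely determined.
Compact subsets of $\inte(\Xinf)$ are covered by MPC without terminal conditions for long enough horizons \cite{boccia}.
For input-constrained systems with at most two exponentially unstable poles, semi-global designs are given in \cite{hu:lin}.

This paper asks when one fixed QP attains $\Xinf$ itself.
Under the standing Assumption~\ref{as:basic} below, we prove the following.
(i) If the closure of $\Xinf$ is a polytope, or if the system has two states, then for every horizon a polyhedral terminal penalty makes the DoA equal to $\Xinf$, controllable boundary points included.
The controller coincides with conventional MPC wherever the latter is feasible (Theorem~\ref{thm:main}).
(ii) In the polytopic case, the closed-loop cost is at most a constant multiple of the optimal cost on all of $\Xinf$ (Theorem~\ref{thm:ratio}).
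(iii) In any dimension, the method can be applied to the polytope $\Omega$ of \cite{gp2012}.
It then gives exponential stability on $\Omega$, with a cost bound that is logarithmic in $1/(1-\mu)$ (Corollary~\ref{cor:omega}).
Performance guarantees were left for future work in \cite{gp2012}.
(iv) With three or more states there are systems for which no semialgebraic feedback, hence no fixed QP, attains $\Xinf$.
They are generic among single-input antistable systems with inactive state constraints (Theorem~\ref{thm:no}).
Thus a fixed QP attains $\Xinf$ for all systems of order $n$ if and only if $n\le2$.

Three ingredients come from earlier work.
Splitting the state between an inner and an outer invariant set is the idea of interpolating control \cite{nguyen}.
Mixing a viable trajectory with a convergent one is used in \cite{boccia}, and geometric convergence of backward reachable sets is proved in \cite{liu:ozay}.
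Exact penalties are a standard tool for soft constraints \cite{kerrigan}.
The main new steps are the treatment of boundary points, and Lemma~\ref{lem:select}, by which a polytope can stand in exactly for a non-polyhedral set that has the same projections along finitely many directions.

Section~\ref{sec:statement} sets up the problem.
Section~\ref{sec:proposed} constructs the controller, and Section~\ref{sec:stability} contains the stability, performance and converse results.
Sections~\ref{sec:numerical} and~\ref{sec:examples} treat implementation and examples, and Section~\ref{sec:conclusions} concludes.

\paragraph*{Notation}
A polytope is a compact convex polyhedron.
A polyhedral function is a maximum of finitely many affine functions.
The gauge of a compact convex set $\mc{S}$ with $0\in\inte(\mc{S})$ is $\Psi_{\mc{S}}(x)\doteq\min\{s\ge0\mid x\in s\mc{S}\}$.
An edge is a one-dimensional face; a segment is its own edge.
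The norm is Euclidean, and $0\in\bbN$.

\section{Problem statement and technical background}\label{sec:statement}

Consider the constrained system
\begin{equation}\label{eq:system}
x^+=Ax+Bu,\qquad x\in\bbX\subset\bbR^n,\quad u\in\bbU\subset\bbR^m,
\end{equation}
where $\bbX$ and $\bbU$ are polytopes with $0\in\inte(\bbX)$ and $0\in\bbU$.
As in \cite{gp2012}, the origin may lie on the boundary of $\bbU$.
Let $\phi(k;x,\useq)$ be the solution from $x$ under the input sequence $\useq$.
An infinite sequence is \emph{admissible} for $x$ if the constraints hold at all times.
Define
\begin{align*}
\mc{C}&\doteq\{x\mid \text{some $\useq$ is admissible for $x$}\},\\
\Xinf&\doteq\{x\mid \phi(k;x,\useq)\to0\text{ for some admissible }\useq\}.
\end{align*}
The set $\mc{C}$ is convex and compact, and it is the largest controlled invariant subset of $\bbX$.
Throughout, $\Xinf$ is the set just defined, and never an approximation of it.

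Let $\ell(x,u)\doteq x^\top Qx+u^\top Ru$, let $\bar\ell\doteq\max_{\bbX\times\bbU}\ell$, and let
\[
V_\infty(x,\useq)\doteq\sum_{k=0}^\infty\ell(\phi(k;x,\useq),u(k)).
\]
The optimal cost $V^0_\infty(x)$ is the infimum of $V_\infty(x,\useq)$ over admissible sequences.

\begin{assum}\label{as:basic}
$0\in\inte(\Xinf)$, $R\succ0$, $Q\succeq0$, and $(A,Q)$ is observable.
\end{assum}

This assumption is in force from now on.
It makes the sum of the first $n$ stage costs a positive definite quadratic form in $(x,u(0),\dots,u(n-1))$.
Summing over time shifts gives $c_0>0$ such that
\begin{equation}\label{eq:obs}
\sum_{k=0}^\infty\|\phi(k;x,\useq)\|^2\le c_0V_\infty(x,\useq)\qquad\text{for all }x,\useq.
\end{equation}

The DoA of a feedback is the set of initial states from which the closed loop is defined at all times, satisfies the constraints, and converges to the origin.
The origin is \emph{exponentially stable} (ES) on a set if this set is invariant for the closed loop and, for some $b_0>0$ and $\theta\in(0,1)$, all solutions in it satisfy $\|x(k)\|\le b_0\theta^k\|x(0)\|$.

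\subsection{Preliminaries on terminal ingredients}

A set $\Omega\subseteq\bbX$ is \emph{$\mu$-contractive} if for every $x\in\Omega$ there is $u\in\bbU$ with $Ax+Bu\in\mu\Omega$.
We need one contractive polytope, which may be small.

\begin{lem}\label{lem:terminal}
There exist $\lambda\in[0,1)$, a $\lambda$-contractive polytope $\bbX_f\subseteq\bbX$ with $0\in\inte(\bbX_f)$, a constant $\gamma$, and a convex function $V_f$ with $0\le V_f(x)\le\gamma\|x\|^2$ on $\bbR^n$, such that every $x\in\bbX_f$ has an input $u\in\bbU$ with
\begin{equation}\label{eq:clf}
Ax+Bu\in\bbX_f,\qquad V_f(Ax+Bu)+\ell(x,u)\le V_f(x).
\end{equation}
\end{lem}
\begin{pf}
Take a polytope $\Delta\subseteq\Xinf$ with $0\in\inte(\Delta)$.
From its $i$-th vertex choose an admissible convergent trajectory $(x_i(j),u_i(j))$.
Choose $k\ge1$ with $x_i(k)\in\frac12\Delta$ for all $i$, and put
\[
\lambda\doteq2^{-1/k},\qquad
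\bbX_f\doteq\conv\{\tfrac12\lambda^{-j}x_i(j)\mid 0\le j<k,\ \text{all }i\}.
\]
Since $\frac12\lambda^{-j}\le1$, we have $\frac12\Delta\subseteq\bbX_f\subseteq\bbX$ and $\frac12\lambda^{-j}u_i(j)\in\bbU$.
This input sends $\frac12\lambda^{-j}x_i(j)$ to $\lambda\cdot\frac12\lambda^{-j-1}x_i(j+1)$.
That point is in $\lambda\bbX_f$; for $j=k-1$ it equals $\lambda x_i(k)$.
By convexity $\bbX_f$ is $\lambda$-contractive.

Following \cite{gp2012}, let $V_f\doteq\bar\ell(1-\lambda^2)^{-1}\Psi_{\bbX_f}^2$.
Write $x\in\bbX_f$ as $sy$, with $s=\Psi_{\bbX_f}(x)$ and $y\in\bbX_f$, and apply $s$ times a contracting input for $y$.
Then $\ell(x,u)\le s^2\bar\ell$ and $\Psi_{\bbX_f}(Ax+Bu)\le\lambda s$, which gives \eqref{eq:clf}.
\qed
\end{pf}

If $0\in\inte(\bbU)$, one may instead take the Riccati cost as $V_f$, and as $\bbX_f$ a small polytope that is contractive under the unconstrained optimal gain.
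We fix either choice.
We also fix $r>0$ and $M\ge1$ such that $\bbX_f$ contains the ball of radius $r$ about the origin and $\bbX\subseteq M\bbX_f$, and we set
\begin{equation}\label{eq:c}
\bar V_f\doteq\max_{\bbX_f}V_f,\qquad c\doteq\frac{1-\lambda}{2M}\in(0,\tfrac12].
\end{equation}

\subsection{Basic finite-horizon formulation}

For $N\ge1$ define
\begin{align*}
\mc{U}_N(x)&\doteq\{\useq\in\bbU^N\mid\phi(k;x,\useq)\in\bbX,\ 0\le k<N\},\\
\mc{R}_N(x)&\doteq\{\phi(N;x,\useq)\mid\useq\in\mc{U}_N(x)\},\\
\mc{X}_N&\doteq\{x\mid\mc{R}_N(x)\cap\bbX_f\neq\emptyset\},
\end{align*}
together with $\mc{R}_0(x)\doteq\{x\}$ and $\mc{X}_0\doteq\bbX_f$.
The sets $\mc{X}_j$ are increasing polytopes with union $\Xinf$.
For $x\in\Xinf$, let $T(x)\doteq\min\{j\mid x\in\mc{X}_j\}$ be the minimum time to reach $\bbX_f$.
With
\[
V_N(x,\useq)\doteq V_f(\phi(N;x,\useq))+\sum_{k=0}^{N-1}\ell(\phi(k;x,\useq),u(k)),
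\]
conventional MPC solves
\[
\bbP_N(x):\quad\min_{\useq\in\mc{U}_N(x)}V_N(x,\useq)\quad\text{s.t.}\quad\phi(N;x,\useq)\in\bbX_f .
\]
We use three standard consequences of \eqref{eq:clf} \cite[Ch.~2]{rawlings:mayne}.
The set $\mc{X}_N$ is invariant for the closed loop, the closed-loop cost is at most the optimal value of $\bbP_N(x)$, and this value does not increase with $N$.
Hence the closed-loop cost of conventional MPC is at most
\begin{equation}\label{eq:standard}
\gamma\|x\|^2\ \text{ on }\bbX_f,\qquad \bar V_f+\bar\ell\,T(x)\ \text{ on }\mc{X}_N .
\end{equation}

We also need an exact penalty property that is uniform in the state.

\begin{lem}\label{lem:penalty}
Let $W$ be polyhedral, and let $f(x,\useq)$ be Lipschitz in $\useq\in\bbU^N$, uniformly in $x\in\bbX$.
Let $\mc{M}(x)$ be the set of minimizers of $W(\phi(N;x,\cdot))$ over $\mc{U}_N(x)$.
There is $\beta^*\ge0$ such that, for all $\beta>\beta^*$ and all $x$ with $\mc{U}_N(x)\ne\emptyset$, the minimizers of $f(x,\cdot)+\beta W(\phi(N;x,\cdot))$ over $\mc{U}_N(x)$ are the minimizers of $f(x,\cdot)$ over $\mc{M}(x)$.
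\end{lem}
\begin{pf}
By Hoffman's theorem \cite{hoffman}, the distance from a point to a nonempty polyhedron $\{z\mid Gz\le h\}$ is at most $H$ times its largest constraint violation, where $H$ depends only on $G$.
Let $W^0(x)$ be the minimum of $W$ over $\mc{R}_N(x)$.
The set $\mc{M}(x)$ is defined by the inequalities of $\mc{U}_N(x)$ and by $W_i(\phi(N;x,\useq))\le W^0(x)$, where the $W_i$ are the affine pieces of $W$.
The matrix of this system in $\useq$ does not depend on $x$.
So every $\useq\in\mc{U}_N(x)$ is within distance $H\,[W(\phi(N;x,\useq))-W^0(x)]$ of some $\useq'\in\mc{M}(x)$.
Let $\beta^*$ be $H$ times the Lipschitz constant of $f$.
If $\beta>\beta^*$ and $\useq\notin\mc{M}(x)$, then $\useq'$ has a strictly smaller penalized cost than $\useq$.
\qed
\end{pf}

\section{Proposed MPC method}\label{sec:proposed}

A PCLF must decrease by a fixed factor on its whole domain, which may be impossible on $\mc{C}$.
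We use instead a concave function that \emph{increases} by a fixed factor, and that is allowed to vanish on the boundary of $\mc{C}$.

\subsection{A progress function on the maximal invariant set}

Fix $K\in\bbN$.
For a compact convex set $\mc{S}$ with $\mc{X}_K\subseteq\mc{S}\subseteq\mc{C}$ and a point $y\in\mc{S}$, consider the convex combinations
\begin{equation}\label{eq:split}
y=t_*y_*+\sum_{j=0}^Kt_jy_j,\qquad y_*\in\mc{S},\quad y_j\in\mc{X}_j ,
\end{equation}
and define
\[
\tau_{\mc{S}}(y)\doteq\max\Big\{\sum_{j=0}^K3^{-j}t_j\ \Big|\ \eqref{eq:split}\text{ holds}\Big\}.
\]
Equivalently, $\tau_{\mc{S}}(y)$ is the largest $t$ such that $(y,t)$ lies in the convex hull of $\mc{S}\times\{0\}$ and the sets $\mc{X}_j\times\{3^{-j}\}$, $j\le K$.
Thus $\tau_{\mc{S}}:\mc{S}\to[0,1]$ is concave and upper semicontinuous, and it equals $1$ exactly on $\bbX_f$.
If $\mc{S}$ is a polytope, it is a minimum of finitely many affine functions.
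We write $\tau\doteq\tau_{\mc{C}}$, and note that $\tau_{\mc{S}}\le\tau$ on $\mc{S}$.
For $K=0$, $1-\tau$ is the interpolation coefficient of \cite{nguyen}.

\begin{lem}\label{lem:growth}
For every $y\in\mc{C}$ there is $u\in\bbU$ such that $y^+=Ay+Bu\in\mc{C}$ and
\begin{equation}\label{eq:growth}
\tau(y^+)\ge\min\{1,(1+c)\tau(y)\}.
\end{equation}
Moreover $\tau\ge1-\Psi_{\mc{C}}$ on $\mc{C}$, and $\inte(\mc{C})\subseteq\{\tau>0\}\subseteq\Xinf$.
In particular, $\mc{C}$ is the closure of $\Xinf$.
\end{lem}
\begin{pf}
Take an optimal combination \eqref{eq:split}, so that $\tau(y)=t_0+a$ with $a\doteq\sum_{j\ge1}3^{-j}t_j$.
Choose inputs that send $y_*$ into $\mc{C}$, send $y_j$ into $\mc{X}_{j-1}$ for $j\ge1$, and send $y_0$ to a point $y_0^+\in\lambda\bbX_f$.
Let $u$ be their convex combination with the same weights.
Then $y^+\in\mc{C}$ and
\begin{equation}\label{eq:g1}
\tau(y^+)\ge t_0+3a .
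\end{equation}
Next write $y^+=t_0y_0^+ +(1-t_0)z$ with $z\in\mc{C}$, and let $\delta\doteq\min\{2ct_0,1-t_0\}$.
By \eqref{eq:c} we have $\lambda t_0+\delta M\le t_0$, so
\[
t_0y_0^+ +\delta z\in(\lambda t_0+\delta M)\bbX_f\subseteq(t_0+\delta)\bbX_f .
\]
Therefore $y^+\in(t_0+\delta)\bbX_f+(1-t_0-\delta)\mc{C}$, and
\begin{equation}\label{eq:g2}
\tau(y^+)\ge t_0+\delta=\min\{1,(1+2c)t_0\}.
\end{equation}
If this minimum is $1$, then \eqref{eq:growth} holds.
Otherwise the average of \eqref{eq:g1} and \eqref{eq:g2} gives $\tau(y^+)\ge(1+c)t_0+\frac32a\ge(1+c)\tau(y)$.

Taking $y_0=0$, $t_*=\Psi_{\mc{C}}(y)$ and $t_0=1-t_*$ in \eqref{eq:split} shows that $\tau\ge1-\Psi_{\mc{C}}$, which is positive on $\inte(\mc{C})$.
If $\tau(y)>0$, repeated use of \eqref{eq:growth} steers $y$ into $\bbX_f$, so $y\in\Xinf$.
\qed
\end{pf}

For $x\in\mc{C}$ and $j\in\bbN$, the best progress attainable in $j$ steps is
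\[
\sigma_j(x)\doteq\max\{\tau(y)\mid y\in\mc{R}_j(x)\cap\mc{C}\}.
\]
We have $\sigma_0=\tau$ and, using Lemma~\ref{lem:growth},
\begin{equation}\label{eq:sigma}
\begin{gathered}
\sigma_j(x)=1\iff x\in\mc{X}_j,\\
\sigma_{j+1}\ge\min\{1,(1+c)\sigma_j\}\ge\sigma_j .
\end{gathered}
\end{equation}

The remainder of the construction needs the following hypothesis.

\begin{assum}\label{as:shape}
$\mc{C}$ is a polytope, or $n=2$.
\end{assum}

If $\mc{C}$ is a polytope, let $\mc{F}$ be the family of all its nonempty faces, including $\mc{C}$.
Otherwise let $\mc{F}$ be the family of edges of $\mc{C}$ that are parallel to an edge of $B\bbU$.
In both cases $\mc{F}$ is finite, so we can and do choose $K$ such that
\begin{equation}\label{eq:K}
\text{every $F\in\mc{F}$ that meets $\Xinf$ also meets $\mc{X}_K$.}
\end{equation}
This choice does not depend on the horizon.
It ensures that, at a controllable state, either $\tau$ detects progress or the next state is forced.

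\begin{lem}\label{lem:boundary}
Let Assumption~\ref{as:shape} hold and let $x\in\Xinf$.
If $\mc{C}$ is a polytope, then $\sigma_1(x)\ge\tau(x)>0$.
Otherwise, either $\sigma_1(x)>0$ or $\mc{R}_1(x)\cap\mc{C}$ is a single point.
\end{lem}
\begin{pf}
If $F\in\mc{F}$ meets $\Xinf$, then by \eqref{eq:K} $\tau$ is positive at some point of $F$.
Being concave and nonnegative, $\tau$ is then positive on the relative interior of $F$.
Every point of a polytope is in the relative interior of a face, which proves the first claim.

Now let $n=2$, let $\mc{C}$ not be a polytope, and suppose $\sigma_1(x)=0$.
By Lemma~\ref{lem:growth}, $\mc{R}_1(x)=Ax+B\bbU$ does not meet $\inte(\mc{C})$.
So some line $\mc{L}$ separates $\mc{R}_1(x)$ from $\mc{C}$, and $\mc{I}\doteq\mc{R}_1(x)\cap\mc{C}\subseteq\mc{L}$.
Since $x\in\Xinf$, the set $\mc{I}$ contains a point of $\Xinf$.
Suppose that $\mc{I}$ is a segment of positive length.
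Then $\mc{R}_1(x)\cap\mc{L}$ is an edge of $\mc{R}_1(x)$, so $F\doteq\mc{C}\cap\mc{L}$ belongs to $\mc{F}$ and meets $\Xinf$.
The midpoint of $\mc{I}$ is in the relative interior of $F$, where $\tau>0$.
This contradicts $\sigma_1(x)=0$.
\qed
\end{pf}

\subsection{MPC with a polyhedral terminal penalty}

Fix $N\ge1$.
Maximizing $\tau$ at the terminal state is not a linear program when $\mc{C}$ is not a polytope.
We therefore replace $\mc{C}$ by a polytope with the same relevant projections.

Choose a finite set $\mc{D}$ of nonzero vectors such that, for all $x$ and all $y,q\in\mc{R}_N(x)$,
\begin{equation}\label{eq:D}
q=y+\sum_{i=1}^ks_ie_i,\qquad s_i>0,\quad e_i\in\mc{D},
\end{equation}
where $k\ge0$ and each $e_i$ is a feasible direction of $\mc{R}_N(x)$ at $y$.
Such a set exists.
Indeed, the graph of $\mc{R}_N$ is a polytope, so $\mc{R}_N(x)=\{y\mid Gy\le h+Ex\}$ for fixed $G,h,E$.
The cone of feasible directions at $y$ is $\{e\mid G_Ie\le0\}$, where $I$ is the set of active rows.
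There are finitely many such cones, and each is finitely generated.

Next choose a polytope $\mc{S}$ with
\begin{equation}\label{eq:shadow}
\mc{X}_K\subseteq\mc{S}\subseteq\mc{C},\qquad\mc{S}+\bbR e=\mc{C}+\bbR e\quad\forall e\in\mc{D}.
\end{equation}
If $\mc{C}$ is a polytope, take $\mc{S}=\mc{C}$.
Otherwise $n=2$, and for each $e\in\mc{D}$ we pick a point of $\mc{C}$ on each of its two supporting lines parallel to $e$.
The convex hull of these points and $\mc{X}_K$ satisfies \eqref{eq:shadow}.

Let $w\ge0$ be a polyhedral function on $\bbR^n$ that equals $1-\tau_{\mc{S}}$ on $\mc{S}$, and define
\begin{equation}\label{eq:W}
d\doteq\max\{0,\Psi_{\mc{S}}-1\},\qquad W\doteq w+Ld .
\end{equation}
By Lemma~\ref{lem:penalty}, applied with penalty $d$ and $f=w(\phi(N;x,\useq))$, we can fix $L>0$ such that, for all $x$, every minimizer of $W$ over $\mc{R}_N(x)$ also minimizes $d$ over $\mc{R}_N(x)$.
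The function $W$ is polyhedral and nonnegative, and its zero set is $\bbX_f$.
The proposed problem is
\[
\bbP^\beta_N(x):\quad\min_{\useq\in\mc{U}_N(x)}\ V_N(x,\useq)+\beta\,W(\phi(N;x,\useq)).
\]
It has no terminal constraint.
Its solution is unique because $R\succ0$, and we call its first component $\kappa(x)$.
From now on, $\beta^*$ is the threshold of Lemma~\ref{lem:penalty} for this $W$ and $f=V_N$.

\section{Stability analysis}\label{sec:stability}

We first show that minimizing the polyhedral function $W$ solves the possibly non-polyhedral problem that defines $\sigma_N$.
This holds even when $\mc{R}_N(x)$ does not meet $\mc{S}$.

\begin{lem}\label{lem:select}
Let Assumption~\ref{as:shape} hold, let $x\in\mc{C}$, and let $y$ minimize $W$ over $\mc{R}_N(x)$.
Then $y\in\mc{C}$ and $\tau(y)=\sigma_N(x)$.
\end{lem}
\begin{pf}
Let $a\doteq\sigma_N(x)$ be attained at $q\in\mc{R}_N(x)\cap\mc{C}$.
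Consider the convex sets
\[
\mc{C}_a\doteq\{z\in\mc{C}\mid\tau(z)\ge a\},\quad
\mc{S}_a\doteq\{p\in\mc{S}\mid\tau_{\mc{S}}(p)\ge a\}.
\]
We must show that $y\in\mc{C}_a$.
Since $\mc{S}_a\subseteq\mc{C}_a$, we may assume $y\notin\mc{S}_a$.

\emph{Step 1: for $z\in\mc{C}_a$ and $e\in\mc{D}$, the line $z+\bbR e$ meets $\mc{S}_a$.}
Take a combination \eqref{eq:split} that attains $\tau(z)$.
By \eqref{eq:shadow}, its component $y_*\in\mc{C}$ can be moved along $\bbR e$ into $\mc{S}$.
Keep the weights and the other components.
The new combination lies on $z+\bbR e$ and belongs to $\mc{S}_a$.

\emph{Step 2: separation.}
If $y\in\mc{S}$, put $f\doteq W$; then $f(p)\le1-a<f(y)$ for all $p\in\mc{S}_a$.
If $y\notin\mc{S}$, put $f\doteq d$; then $f(p)=0<f(y)$ for all $p\in\mc{S}_a$.
In both cases $y$ minimizes the finite convex function $f$ over $\mc{R}_N(x)$.
Hence some subgradient $\nu$ of $f$ at $y$ satisfies $\nu^\top e\ge0$ for every feasible direction $e$ of $\mc{R}_N(x)$ at $y$.
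The subgradient inequality gives
\begin{equation}\label{eq:sep}
\nu^\top(p-y)\le f(p)-f(y)<0\qquad\forall p\in\mc{S}_a .
\end{equation}

\emph{Step 3: from $q$ back to $y$.}
Write $q$ as in \eqref{eq:D}, so that $\nu^\top e_i\ge0$ for all $i$.
Put $z_j\doteq y+\sum_{i\le j}s_ie_i$; then $z_k=q\in\mc{C}_a$.
Suppose that $z_j\in\mc{C}_a$ with $j\ge1$.
By Step 1 there is $s\in\bbR$ with $p\doteq z_{j-1}+se_j\in\mc{S}_a$.
By \eqref{eq:sep},
\[
\sum_{i<j}s_i\,\nu^\top e_i+s\,\nu^\top e_j<0,
\]
which forces $s<0$.
Thus $z_{j-1}$ lies on the segment between $p$ and $z_j$, and so $z_{j-1}\in\mc{C}_a$.
By induction $y=z_0\in\mc{C}_a$.
\qed
\end{pf}

\begin{cor}\label{cor:step}
Let Assumption~\ref{as:shape} hold and let $\beta>\beta^*$.
For every $x\in\mc{C}$, the successor $x^+=Ax+B\kappa(x)$ is in $\mc{C}$, and
\[
\sigma_N(x^+)\ge\min\{1,(1+c)\sigma_N(x)\}.
\]
For $x\in\mc{X}_N$, problems $\bbP^\beta_N(x)$ and $\bbP_N(x)$ have the same solution.
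\end{cor}
\begin{pf}
By Lemmas~\ref{lem:penalty} and~\ref{lem:select}, the optimal terminal state $y$ is in $\mc{C}$ and $\tau(y)=\sigma_N(x)$.
The earlier predicted states are in $\bbX$ and lead to $y$, so $x^+\in\mc{C}$.
Drop the first optimal input and append the input that Lemma~\ref{lem:growth} provides at $y$.
The resulting sequence is in $\mc{U}_N(x^+)$ and proves the inequality.
If $x\in\mc{X}_N$, the minimum of $W$ over $\mc{R}_N(x)$ is zero.
Then $\mc{M}(x)$ is the feasible set of $\bbP_N(x)$, and Lemma~\ref{lem:penalty} gives the last claim.
\qed
\end{pf}

\subsection{Nominal stability results}

Let $J(x)$ be the infinite-horizon cost of the closed loop $x^+=Ax+B\kappa(x)$ started at $x$.
When $\sigma_1(x)>0$, define
\[
\bar k(x)\doteq1+\left\lceil\frac{\log(1/\sigma_1(x))}{\log(1+c)}\right\rceil .
\]
Since $\sigma_1\ge1-\Psi_{\mc{C}}$, this number grows at most logarithmically as $x$ approaches the boundary of $\mc{C}$ from the interior.

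\begin{thm}[Exact maximal DoA]\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:shape} hold.
For every $N\ge1$ and every $\beta>\beta^*$, the law $\kappa$ has the following properties.
\begin{enumerate}
\item[(a)] Its DoA is exactly $\Xinf$.
\item[(b)] It coincides with conventional MPC on $\mc{X}_N$, and the origin is ES on $\mc{X}_N$.
\item[(c)] If $x\in\mc{C}$ and $\sigma_1(x)>0$, in particular if $x\in\inte(\mc{C})$, the closed loop is in $\mc{X}_N$ after $\max\{0,\bar k(x)-N\}$ steps, and
\begin{equation}\label{eq:cost}
J(x)\le\bar V_f+\bar\ell\,\bar k(x).
\end{equation}
\item[(d)] If some feedback with values in $\bbU$ makes the origin ES on $\Xinf$, then so does $\kappa$.
\end{enumerate}
\end{thm}
\begin{pf}
Let $x(i)$ denote the closed-loop state.
By Corollary~\ref{cor:step}, it is defined and stays in $\mc{C}$ whenever $x(0)\in\mc{C}$.

(b) The first claim is in Corollary~\ref{cor:step}, so the bounds \eqref{eq:standard} apply to $J$.
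We show that the origin is ES on every invariant set on which $J$ is bounded; this includes $\mc{X}_N$.
We have $J(x)\le\gamma\|x\|^2$ on $\bbX_f$, and $\|x\|>r$ outside $\bbX_f$.
So on such a set \eqref{eq:obs} gives a constant $\Gamma>1$ with
\[
\Sigma_i\doteq\sum_{j\ge i}\|x(j)\|^2\le\Gamma\|x(i)\|^2 .
\]
Then $\Sigma_{i+1}=\Sigma_i-\|x(i)\|^2\le(1-1/\Gamma)\Sigma_i$.
It follows that $\|x(i)\|^2\le\Gamma(1-1/\Gamma)^i\|x(0)\|^2$.

(c) Write $\bar k=\bar k(x)$.
By \eqref{eq:sigma}, $\sigma_j(x)\ge\min\{1,(1+c)^{j-1}\sigma_1(x)\}$ for $j\ge1$, so $T(x)\le\bar k$.
If $N\ge\bar k$, then $x\in\mc{X}_N$ and \eqref{eq:standard} gives \eqref{eq:cost}.
If $N<\bar k$, Corollary~\ref{cor:step} gives
\[
\sigma_N(x(i))\ge\min\{1,(1+c)^{i+N-1}\sigma_1(x)\},
\]
so $x(\bar k-N)\in\mc{X}_N$.
Hence $J(x)\le\bar\ell(\bar k-N)+\bar V_f+\bar\ell N$.

(a) Every DoA is contained in $\Xinf$.
Conversely, let $x\in\Xinf$.
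If $\sigma_1(x)>0$, then $J(x)<\infty$ by (c), and $x(i)\to0$ by \eqref{eq:obs}.
If $\sigma_1(x)=0$, then $T(x)\ge1$, and $\mc{R}_1(x)\cap\mc{C}$ is a single point by Lemma~\ref{lem:boundary}.
This set contains both $x(1)$ and the next state of a minimum-time trajectory.
Hence $x(1)\in\Xinf$ and $T(x(1))=T(x)-1$.
After at most $T(x)$ such steps we are in the first case.

(d) Since $\Xinf$ is bounded, such a feedback steers all of it into $\bbX_f$ in a fixed number $j$ of steps.
Then $\Xinf=\mc{X}_j=\mc{C}$ is a polytope.
On it $\tau$ is continuous, and positive by Lemma~\ref{lem:boundary}.
So $\sigma_1\ge\tau$ is bounded away from zero, and $J$ is bounded by \eqref{eq:cost}.
The argument in (b) concludes the proof.
\qed
\end{pf}

\begin{rem}
The condition in (d) is needed, because exponential stability on $\Xinf$ may be impossible for every controller (Section~\ref{sec:ex2}).
By (b), if $V_f$ is the Riccati cost, then $\kappa$ is infinite-horizon optimal wherever conventional MPC is, in particular on $\bbX_f$.
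No switching between two problems, as in the dual-mode scheme of \cite{gp2012}, is required.
\end{rem}

\subsection{Closed-loop performance}

The optimal cost may stay bounded near some parts of the boundary of $\mc{C}$ and diverge near others.
In the polytopic case the proposed controller follows this behavior state by state.

\begin{thm}[Constant-factor optimality]\label{thm:ratio}
Let Assumption~\ref{as:basic} hold and let $\mc{C}$ be a polytope.
There is a constant $\rho$, independent of $N\ge1$ and of $\beta>\beta^*$, such that
\[
J(x)\le\rho\,V^0_\infty(x)\qquad\forall x\in\Xinf .
\]
\end{thm}
\begin{pf}
The function $\tau$ is concave and piecewise affine on $\mc{C}$.
So is $\sigma_1$, because its hypograph is the projection of a polyhedron.
If $\sigma_1(x)>0$, then $x\in\Xinf$ by Lemma~\ref{lem:growth}, and $\tau(x)>0$ by Lemma~\ref{lem:boundary}.
Cover $\mc{C}$ by finitely many polytopes contained in it, on each of which both functions are affine.
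Some $\Lambda\ge1$ satisfies $\sigma_1\le\Lambda\tau$ at all their vertices, and hence on $\mc{C}$.

Along a minimum-time trajectory from $x\in\Xinf$, the value of $\tau$ is therefore multiplied by at most $\Lambda$ per step, and it equals $1$ at time $T(x)$.
Thus $\sigma_1(x)\ge\tau(x)\ge\Lambda^{-T(x)}$.
For $x\notin\bbX_f$ we have $T(x)\ge1$, and \eqref{eq:cost} gives
\[
J(x)\le\rho_1T(x),\qquad\rho_1\doteq\bar V_f+2\bar\ell+\frac{\bar\ell\log\Lambda}{\log(1+c)} .
\]
Every admissible trajectory from $x$ is outside $\bbX_f$ at times $0,\dots,T(x)-1$.
By \eqref{eq:obs}, $r^2T(x)\le c_0V^0_\infty(x)$.
For $x\in\bbX_f$, \eqref{eq:standard} and \eqref{eq:obs} give $J(x)\le\gamma\|x\|^2\le\gamma c_0V^0_\infty(x)$.
Take $\rho\doteq c_0\max\{\gamma,\rho_1/r^2\}$.
None of these constants involves $N$ or $\beta$.
\qed
\end{pf}

The next result does not need Assumption~\ref{as:shape}, and it covers the setting of \cite{gp2012}.
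Its requirement $\bbX_f\subseteq\Omega$ can be met whenever $0\in\inte(\Omega)$.
Indeed, both choices of $V_f$ are homogeneous of degree two, so $\bbX_f$ can be scaled down.

\begin{cor}\label{cor:omega}
Let $\Omega$ be a controlled invariant polytope with $\bbX_f\subseteq\Omega\subseteq\bbX$, and design the controller with $\Omega$ in place of $\bbX$.
For every $N\ge1$ and $\beta>\beta^*$, the DoA consists of all states that can be driven to the origin within $\Omega$, and it contains $\inte(\Omega)$.
If $\Omega$ is $\mu$-contractive with $\mu<1$, then the origin is ES on $\Omega$ and
\[
J(x)\le\bar V_f+\bar\ell\left(2+\frac{\log(1/(1-\mu))}{\log(1+c)}\right)\qquad\forall x\in\Omega ,
\]
where $\bar V_f$, $\bar\ell$ and $c$ do not depend on $\Omega$, $\mu$, $N$ or $\beta$.
\end{cor}
\begin{pf}
For the state constraint $\Omega$, Assumption~\ref{as:basic} holds because $\bbX_f\subseteq\Omega$, and $\mc{C}=\Omega$ is a polytope.
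The constants $M$ and $\bar\ell$ computed for $\bbX$ remain valid bounds.
Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:growth} give the first claim.
If $\Omega$ is $\mu$-contractive, then $\tau\ge1-\Psi_\Omega$ implies $\sigma_1\ge1-\mu$ on $\Omega$.
Now \eqref{eq:cost} gives the bound, and ES follows as in the proof of Theorem~\ref{thm:main}(b).
\qed
\end{pf}

\subsection{Converse results}

Call an MPC law \emph{strictly recursively feasible} if the whole feasible set of its optimization problem is invariant for the closed loop.
For such laws the polytopic case is the only possible one.

\begin{prop}
Consider MPC laws whose constraints are finitely many non-strict linear inequalities in the state and the decision variables, including $x\in\bbX$ and $u(0)\in\bbU$.
A strictly recursively feasible law of this kind with DoA equal to $\Xinf$ exists if and only if $\mc{C}$ is a polytope.
\end{prop}
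\begin{pf}
The feasible set of such a law is a polyhedron.
It is a controlled invariant subset of $\bbX$, so it lies in $\mc{C}$.
It is closed and contains $\Xinf$, so it equals $\mc{C}$ by Lemma~\ref{lem:growth}.
Conversely, if $\mc{C}$ is a polytope, add the constraint $\phi(N;x,\useq)\in\mc{C}$ to $\bbP^\beta_N(x)$.
The feasible set becomes $\mc{C}$, and by Lemmas~\ref{lem:penalty} and~\ref{lem:select} the solution on $\mc{C}$ does not change.
\qed
\end{pf}

The planar controller avoids this obstruction because its problem may also be feasible outside $\mc{C}$, at states that are never visited from $\mc{C}$.
From three states on there is a stronger obstruction.
A feedback is \emph{semialgebraic} if its graph is a finite union of sets, each defined by finitely many polynomial equalities and inequalities.
By the Tarski--Seidenberg theorem \cite{bcr}, this includes every law defined uniquely by a fixed linear, quadratic, semidefinite or polynomial program whose data depend semialgebraically on the state.

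\begin{thm}\label{thm:no}
Let $n\ge3$, $B=b\in\bbR^n$ and $\bbU=[-1,1]$.
Let all eigenvalues of $A$ have modulus greater than one, put $g_k\doteq A^{-k}b$, and let $\bbX$ contain
\[
\mc{Z}\doteq\Big\{\sum_{k\ge1}s_kg_k\ \Big|\ |s_k|\le1\Big\}.
\]
Suppose that
\begin{enumerate}
\item[(G1)] any three of the vectors $g_k$, $k\ge1$, are linearly independent;
\item[(G2)] no nonzero homogeneous polynomial vanishes at all $g_k$, $k\ge2$.
\end{enumerate}
Then $0\in\inte(\Xinf)$, and the DoA of every semialgebraic feedback misses a nonempty open subset of $\inte(\Xinf)$.
Conditions (G1) and (G2) hold for Lebesgue-almost every $(A,b)$.
They also hold when $A$ is diagonal with the first $n$ primes as entries and $b=(1,\dots,1)^\top$.
\end{thm}
\begin{pf}
We have $\phi(k;x,\useq)=A^k(x+\sum_{i=1}^ku(i-1)g_i)$.
This is bounded if and only if $x=-\sum_{i\ge1}u(i-1)g_i$, and then it stays in $\mc{Z}$.
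Hence $\mc{C}=\mc{Z}$.
By (G2) in degree one, $(A,b)$ is controllable.
So the sums $\sum_{k\le n}s_kg_k$ with $|s_k|\le1$, which reach the origin in $n$ steps, form a neighborhood of it.

Suppose that the DoA of a semialgebraic feedback $\hat\kappa$ is dense in $\inte(\Xinf)=\inte(\mc{Z})$.
The graph of $\hat\kappa$ is semialgebraic with empty interior, so it lies in the zero set of a nonzero polynomial $p(x,u)$.
On the DoA we have $\hat\kappa(x)\in\bbU$ and $Ax+b\hat\kappa(x)\in\mc{Z}$.
By density and compactness, every $x\in\mc{Z}$ has an input $u\in\bbU$ with $p(x,u)=0$ and $Ax+bu\in\mc{Z}$.
The last inclusion means that
\begin{equation}\label{eq:viable}
x+ug_1=\sum_{k\ge2}s_kg_k\qquad\text{for some }|s_k|\le1 .
\end{equation}

Fix $j\ge2$.
By (G1), there is $\nu$ orthogonal to $g_1$ and $g_j$ and to no other $g_k$, since a real vector space of finite dimension is not a countable union of proper subspaces.
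Put $z_j\doteq\sum_{k\ne1,j}\operatorname{sign}(\nu^\top g_k)g_k$, and consider
\[
x=z_j+tg_j-sg_1\in\mc{Z},\qquad s,t\in[-1,1].
\]
Multiplying \eqref{eq:viable} by $\nu^\top$ forces $s_k=\operatorname{sign}(\nu^\top g_k)$ for all $k\ne1,j$.
What remains is $(u-s)g_1=(s_j-t)g_j$, so $u=s$.
Thus $p(z_j+tg_j-sg_1,s)=0$ on $[-1,1]^2$, and hence for all real $s,t$.

Choose $s_0$ such that $q(y)\doteq p(y-s_0g_1,s_0)$ is not the zero polynomial.
For every $j\ge2$, $q$ vanishes on the line $z_j+\bbR g_j$.
So the homogeneous part of $q$ of highest degree vanishes at every $g_j$, $j\ge2$.
This contradicts (G2).

It remains to prove the last two claims.
Condition (G1) holds if, for each triple of indices, the minor formed by the first three coordinates is nonzero.
Condition (G2) holds if, for each degree $D$, the square matrix $[g_k^\alpha]$ is nonsingular.
Here $\alpha$ runs over the multi-indices of degree $D$, and $k$ over equally many consecutive integers starting at $2$.
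These countably many determinants are rational functions of $(A,b)$, so it suffices to show that none vanishes in the example with the primes $\pi_1,\dots,\pi_n$.
There, the minors are nonzero because a nontrivial combination of three powers has at most two positive zeros, by Descartes' rule of signs.
The matrices $[g_k^\alpha]$ are of Vandermonde type with the nonzero nodes $\prod_i\pi_i^{-\alpha_i}$, which are distinct by unique factorization.
\qed
\end{pf}

\section{Numerical implementation}\label{sec:numerical}

\begin{prop}
Problem $\bbP^\beta_N(x)$ is equivalent to a convex QP with at most $Nm+2$ variables, whose Hessian and constraint matrix do not depend on $x$.
\end{prop}
\begin{pf}
Let $y=\phi(N;x,\useq)$.
Replace $W(y)$ by a variable $\xi$, subject to $W_i(y)\le\xi$ for all affine pieces $W_i$ of $W$.
If $V_f$ is quadratic, this is a QP.
If $V_f$ is a multiple of $\Psi_{\bbX_f}^2$, also replace $\Psi_{\bbX_f}(y)$ by a variable $\eta\ge0$ subject to $y\in\eta\bbX_f$, as in \cite{gp2012}.
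Minimizing over $\xi$ and $\eta$ recovers the original cost.
\qed
\end{pf}

\begin{rem}
The thresholds for $L$ and $\beta$ involve Hoffman constants and may be large.
They need not be computed.
By Lemma~\ref{lem:penalty}, the same input is obtained by minimizing $d$, then $w$, and then $V_N$, each over the minimizers of the preceding problem.
This takes two linear programs and one QP.
\end{rem}

\begin{rem}
If $\mc{C}$ is a polytope, the affine pieces of $w$ need not be listed.
Imposing \eqref{eq:split} on the terminal state gives linear constraints in the weights and in the vectors $t_jy_j$ and $t_*y_*$, and the penalty becomes $\beta(1-\sum_j3^{-j}t_j)$.
Condition \eqref{eq:K} is used only through Lemma~\ref{lem:boundary}.
So $K=0$ suffices for Theorem~\ref{thm:main}(b),(c) and for the contractive case of Corollary~\ref{cor:omega}.
\end{rem}

\begin{rem}
The exact design takes as off-line data the integer $K$, and either the polytope $\mc{C}$ or finitely many support points of $\mc{C}$.
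We have proved that these data exist.
We do not give an algorithm that finds them for every system.
\end{rem}

\section{Application examples}\label{sec:examples}

The three examples are solved analytically.
In all of them $Q=I$, $R=1$, $\bbU=[-1,1]$ and $\bbX=[-1,1]^n$.

\subsection{Example 1}

Consider $x_1^+=x_2$, $x_2^+=x_2+u$.
The input $u=-x_2$ reaches the origin in two steps, so $\Xinf=\bbX$ and $V^0_\infty(x)\le x_1^2+3x_2^2\le4$.
For $\mu\in(0,1)$ the maximal $\mu$-contractive set is $\Omega=[-1,1]\times[-\mu,\mu]$.
With $N=1$, the PCLF terminal cost scheme (MPC~1) of \cite{gp2012} minimizes
\[
u^2+\beta\max\{|x_2|,\,|x_2+u|/\mu\}^2\quad\text{s.t.}\quad u\in\bbU,\ x^+\in\Omega .
\]
The feasible input $u=-(1-\mu)x_2$ already minimizes the second term.
Hence the optimal input has $|u|\le(1-\mu)|x_2|$, and $|x_2^+|\ge\mu|x_2|$.
From $x=(0,\mu)$ the closed-loop cost is therefore at least $\mu^2/(1-\mu^2)$, for every $\beta$.
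So the order $1/(1-\mu)$ is actually incurred by that scheme.
The proposed controller is ES on all of $\bbX$, with a bounded cost ratio, and involves no parameter $\mu$.

\subsection{Example 2}\label{sec:ex2}

For $x^+=2x+u$ we have $\mc{C}=[-1,1]$ and $\Xinf=(-1,1)$.
Every admissible step satisfies $1-|x^+|\le2(1-|x|)$.
Hence $T(x)$, and by \eqref{eq:obs} also $V^0_\infty(x)$, grow at least like $\log(1/(1-|x|))$.
No feedback is ES on $\Xinf$, and the logarithmic order in \eqref{eq:cost} cannot be improved.
Theorems~\ref{thm:main} and~\ref{thm:ratio} apply with $K=0$.

\subsection{Example 3}

Let $A=\operatorname{diag}(2,3)$ and $b=(1,1)^\top$, so that $g_k=(2^{-k},3^{-k})^\top$.
As in the proof of Theorem~\ref{thm:no}, $\mc{C}=\mc{Z}$.
This set has an edge parallel to each $g_k$, so it is not a polytope.
A nonzero vector is orthogonal to at most one $g_k$.
So from a boundary point, all inputs of an admissible sequence but at most one equal $\pm1$, which rules out convergence.
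Thus $\Xinf=\inte(\mc{Z})$, and we may take $K=0$.

Use the coordinates $x=s_1g_1+s_2g_2$, that is,
\[
s_1=9x_2-4x_1,\qquad s_2=12x_1-18x_2 .
\]
The input $u=-s_1$ gives $s^+=(s_2,0)$.
So $\bbX_f=\{|s_1|\le1,\ |s_2|\le\frac12\}$ is $\frac12$-contractive, and we take $V_f$ as in Lemma~\ref{lem:terminal}.
For $N=1$ we may take $\mc{D}=\{\pm b\}$.
Since $(1,-1)g_k>0$ for all $k$, the supporting lines parallel to $b$ touch $\mc{Z}$ at $\pm\sum_kg_k$, that is, at $s=\pm(\frac12,3)$.
Then $\mc{S}$ is a hexagon, and \eqref{eq:W} holds with
\begin{align*}
w&=\max\Big\{0,\ \frac{2|s_2|-1}{5}\Big\},\\
d&=\max\Big\{1,\ |s_1|,\ \frac{|10s_1+2s_2|}{11},\ \frac{|10s_1-6s_2|}{13}\Big\}-1 .
\end{align*}
In these coordinates $b=(5,-6)$.
Along $b$, the slopes of $w$ have modulus at most $12/5$, while the nonconstant pieces of $d$ have slopes of modulus at least $38/11$.
Hence $L=1$ is sufficient.

By Theorem~\ref{thm:main}, for all large $\beta$, a QP with three variables has as DoA the whole open set $\inte(\mc{Z})$, whose boundary has infinitely many edges.
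If a third mode is added, with $A=\operatorname{diag}(2,3,5)$ and $b=(1,1,1)^\top$, then by Theorem~\ref{thm:no} no fixed QP of any size attains $\Xinf$.

\section{Conclusions}\label{sec:conclusions}

A polyhedral terminal penalty extends conventional MPC to the exact maximal controllable set, for every horizon, when the closure of this set is a polytope or the system has two states.
In the polytopic case the closed-loop cost is optimal up to a constant factor at every controllable state.
With three or more states, an approximation such as the one in \cite{gp2012} is in general unavoidable for a fixed QP.
The proposed penalty can then be used on the approximating polytope, with a cost bound that is only logarithmic in the inverse contraction margin.

The analysis is nominal, and we have not extended the inherent robustness result of \cite{gp2012}.
It also remains open whether a constant performance ratio holds for planar systems with a non-polyhedral maximal controllable set.

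\end{document}
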